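# An Effective Characterization of Decidable Opacity in Timed Automata under Reset Disciplines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Qiu and Yang showed that current-location opacity is decidable for a subclass of timed automata (TA) exactly when language inclusion is decidable for that subclass with silent transitions. Their condition is itself a decidability question. We replace it by a polynomial-time test for every subclass defined by a *reset discipline*, that is, by a list of the sets of clocks that each kind of event may reset. Over finite words in dense time, opacity is undecidable for such a subclass if and only if a hidden reset can outlive an observation, or a certain graph on pairs of clocks has a cycle through a marked edge. In the remaining cases, opacity is in EXPSPACE if each kind of observable event has a single reset set, and it is decidable but not primitive recursive otherwise. One algorithm handles all decidable cases. It needs the discipline to hold only on non-secret runs and only at non-integer times. As an application, we obtain decidability for TA with *layered resets*. These extend both integer-reset TA and one-clock TA without hidden resets, and they may reset any number of clocks nondeterministically.

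## I. Introduction

A partially observed system is opaque if an intruder can never be sure, from what it sees, that the system has behaved secretly. For finite automata, this property can be verified by a subset construction, and its theory is well developed [1].

The situation changes when the intruder also sees timestamps. Cassez [2] proved that opacity is undecidable for timed automata (TA) [3]. Later work has recovered decidability by restricting either the system or the intruder.

On the side of the system, opacity is decidable for real-time automata [4], [5] and over discrete time [6]–[8]. André *et al.* [7] also established decidability for observable event-recording automata and for one-clock TA without silent transitions. They showed that it is lost with two clocks, or with one clock and silent transitions. Their results on the number of clocks rest on the corresponding results for language inclusion [3], [9]–[11]. An *et al.* [6] gave one necessary and one sufficient condition for a subclass to have decidable opacity, and left the gap open. Deng, Qiu and Yang [12] answered with an equivalence: opacity is decidable for a subclass if and only if inclusion is decidable for its extension with silent transitions. They deduced decidability for TA with integer resets (IRTA) [13].

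On the side of the intruder, decidability is known for a bounded number of observations [7], for discrete-time precision [12], and for observations that retain only the integer parts of timestamps [14].

This paper concerns the first direction, so the intruder sees exact timestamps. The equivalence of [12] gives a verdict on a subclass only after its inclusion problem has been solved. We solve both problems for all subclasses defined by a *reset discipline*, which lists the sets of clocks that each kind of event may reset. Our contributions are the following.

1. We show that opacity under a discipline is decidable exactly when two explicit patterns are absent, and that this can be tested in polynomial time. The decidable disciplines split into an EXPSPACE case and a non-primitive-recursive case (Theorem 1).
2. We give one algorithm for all decidable disciplines. It places no restriction on secret runs or on resets at integer times (Theorem 2).
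3. We prove decidability for *layered* disciplines, in which an event that may choose to reset a clock must reset all lower clocks, and no hidden reset outlives an observation (Corollary 2). To our knowledge, the earlier decidable subclasses defined by resets leave at most one clock to nondeterministic choice at non-integer times. Layered disciplines allow any number, and each further clock adds expressive power (Proposition 3).

Several of our tools are borrowed. Treating fractional parts of times as ordered data follows Figueira *et al.* [15], and computing with orbits is standard; see [16]. Forward search pruned by Higman's lemma is the method of Ouaknine and Worrell [9]. Encoding computations by events at integer distances goes back to [3], and detecting inserted events with a hidden reset comes from [10], [11]. The EXPSPACE case is close to the determinization results of Baier *et al.* [17]. What is new is the graph criterion, the proof that it makes the search terminate with many clocks, and the matching undecidability proof.

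Section II fixes notation. Section III states and proves the characterization. Section IV applies it to known subclasses and to layered resets, and Section V concludes.

## II. Preliminaries

We use the model of [12]. We write $[m:n]$ for $\{m,\dots,n\}$, and $\lfloor t\rfloor$ and $\operatorname{frac}(t)$ for the integer and fractional parts of $t$. A *timed word* over $\Sigma$ is a finite sequence $(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ with $\sigma_i\in\Sigma$ and real times $0\le t_1\le\dots\le t_n$.

**Definition 1.** A *timed automaton* is a tuple $\mathcal A=(\Sigma,L,L_0,\mathcal C,\Delta)$ of finite sets of events, locations, initial locations, clocks and transitions. A transition $(l,\sigma,\phi,r,l')$ has a reset set $r\subseteq\mathcal C$ and a guard $\phi$. A guard is a conjunction of constraints $x\bowtie k$, with $x\in\mathcal C$, ${\bowtie}\in\{<,\le,=,\ge,>\}$, and $k\in\mathbb N$ written in binary.

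A *run* starts at time $0$ in an initial location, with all clocks zero. It alternates delays, which increase all clocks equally, with *steps*. A step takes a transition whose guard holds and then sets the clocks of its reset set to zero. We omit accepting locations, since the sets $L_s$ and $L_{ns}$ below play their role.

**Definition 2.** An *instance* is a tuple $I=(\mathcal A,\Sigma_o,L_s,L_{ns})$, where $\Sigma_o\subseteq\Sigma$ contains the observable events and $L_s,L_{ns}\subseteq L$ contain the secret and non-secret locations. Events outside $\Sigma_o$ are *hidden*. The *observation* of a run is the timed word formed by its observable steps. Let $O_s$ and $O_{ns}$ be the sets of observations of the runs ending in $L_s$ and in $L_{ns}$, respectively. The instance satisfies *current-location timed opacity* (CLTO) if $O_s\subseteq O_{ns}$.

CLTO is *decidable for a class* $\mathbb X$ of instances if some algorithm halts with the right answer on every member of $\mathbb X$.

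Apart from textbook results, the proofs use two published facts.

- **Higman's lemma** [18]. In every infinite sequence of words over a finite alphabet, some word is a subsequence of a later one.
- **One-clock universality** [10]. No algorithm with primitive recursive running time decides whether a one-clock TA without silent transitions accepts every finite timed word.

## III. An Effective Characterization of Decidable Timed Opacity

We first state the criterion. We then prove that it is sufficient, by giving a verification algorithm, and finally that it is necessary.

### A. Necessary and Sufficient Conditions on Resets

The starting point is the following result, which our proofs do not use.

**Proposition 1** ([12, Theorem 1]). *A subclass $\mathbb X$ of TA has decidable CLTO exactly when $\mathbb X$ with silent transitions has decidable language inclusion.*

No effective version of this statement can cover all classes. Given a Turing machine, consider the instances whose description is longer than its running time on the empty input. This class is empty if the machine diverges and cofinite if it halts, so it has decidable CLTO exactly when the machine diverges. We therefore need a format for classes, and we choose one based on resets.

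**Definition 3.** A *reset discipline* $D$ consists of:

- a finite set $\mathcal C$ of clocks;
- a finite nonempty set $K$ of *kinds* of observable events;
- a nonempty family $D_a\subseteq 2^{\mathcal C}$ for each $a\in K$;
- a family $D_u\subseteq 2^{\mathcal C}$ for the hidden events.

**Definition 4.** Let $I$ be an instance with clock set $\mathcal C$.

1. $I\in\mathrm{Strict}(D)$ if kinds can be assigned to the observable events so that every transition labeled by an event of kind $a$ has its reset set in $D_a$, and every hidden transition has its reset set in $D_u$.
2. $I\in\mathrm{Loose}(D)$ if kinds can be assigned to the nonempty timed words over $\Sigma_o$ so that the following holds. In every run ending in $L_{ns}$, every step at a non-integer time has a *nominal reset set*, which agrees with its actual reset set on all clocks whose value, when the step is taken, is not an integer. For a hidden step, the nominal set belongs to $D_u$. For an observable step, it belongs to $D_a$, where $a$ is the kind of the observation up to and including that step.

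Clearly $\mathrm{Strict}(D)\subseteq\mathrm{Loose}(D)$. We prove all lower bounds for the smaller class and all upper bounds for the larger one.

Three terms describe what a kind $a$ permits.

- It *keeps* a set $X\subseteq\mathcal C$ if some member of $D_a$ is disjoint from $X$.
- A clock $x$ is *optional* for $a$ if some member of $D_a$ contains $x$ and some member does not.
- It *creates* the pair $(x,y)$ if it keeps $\{x,y\}$ and some member of $D_a$ contains $y$ but not $x$. In this case $y$ is optional for $a$.

**Definition 5.** The *handover graph* of $D$ has the ordered pairs of distinct clocks as vertices. Suppose that a kind $a$ keeps $\{x,y\}$ and creates $(x',y')$. Then the graph has

- a *plain* edge $(x,y)\to(x',y')$ if $x'=x$;
- a *renewing* edge $(x,y)\to(x',y')$ if $x'$ is optional for some kind $b$ that keeps $\{x,y\}$.

For each edge we fix such kinds $a$ and $b$ and call them its *witnesses*, taking $b=a$ for a plain edge. A *relay* is a closed walk, possibly a loop, that contains a renewing edge.

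Intuitively, a relay lets a run choose a new pair of time points before the old pair has to be forgotten. The renewing edge ensures that neither point stays fixed forever.

**Definition 6.** $D$ is *exposing* if some clock $x$ belongs to a member of $D_u$ and some kind keeps $\{x\}$. $D$ is *safe* if it is not exposing and has no relay.

**Theorem 1.** *Let $D$ be a reset discipline, and let $\mathbb X$ be any class with $\mathrm{Strict}(D)\subseteq\mathbb X\subseteq\mathrm{Loose}(D)$. Then CLTO is decidable for $\mathbb X$ if and only if $D$ is safe. More precisely:*

1. *If $D$ is safe and $|D_a|=1$ for all $a\in K$, then CLTO for $\mathbb X$ is decidable in exponential space.*
2. *If $D$ is safe and $|D_a|\ge2$ for some $a\in K$, then CLTO for $\mathbb X$ is decidable, but not in primitive recursive time.*
3. *If $D$ is not safe, then CLTO for $\mathbb X$ is undecidable, even when $O_s$ consists of all timed words over $\Sigma_o$.*

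*The case that applies can be computed in time polynomial in the size of $D$, with its families listed explicitly.*

The proof is assembled at the end of Section III-C.

### B. CLTO Verification under Safe Disciplines

Fix an instance $I$, and let $M$ be its largest constant. We first describe its runs in terms of fractional parts of times.

**Definition 7.** A *state* of the *phase system* is a tuple $q=(l,\nu,\theta,\varphi)$, where $l\in L$, $\nu:\mathcal C\to[0:M+1]$, $\theta:\mathcal C\to[0,1)$ and $\varphi\in[0,1)$. Its set of *phases* is $\operatorname{ph}(q)=\theta(\mathcal C)\cup\{\varphi\}$. A state is initial if $l\in L_0$ and all its other entries are zero. There are three types of moves.

- A *delay* replaces $\varphi$ by any $\varphi'\in[\varphi,1)$. It is silent.
- A *tick* sets $\varphi$ to $0$ and each $\nu(x)$ to $\min(\nu(x)+1,M+1)$. It carries the letter $\checkmark$.
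- A *step* takes a transition $(l,\sigma,\phi,r,l')$ whose guard holds for the values $\nu(x)+\varphi-\theta(x)$. It moves to $l'$ and sets $\nu(x)=0$ and $\theta(x)=\varphi$ for $x\in r$. It carries the letter $(\sigma,\varphi)$ if $\sigma\in\Sigma_o$, and is silent otherwise.

A letter $(\sigma,\varphi)$ with $\varphi>0$ is called *fractional*.

Suppose that a run is at time $t$ and last reset $x$ at time $\rho_x$, where $\rho_x=0$ if it never did. The corresponding state has
$$\varphi=\operatorname{frac}(t),\qquad \theta(x)=\operatorname{frac}(\rho_x),\qquad \nu(x)=\min(\lfloor t\rfloor-\lfloor\rho_x\rfloor,\,M+1).$$
Either $\nu(x)+\varphi-\theta(x)$ equals the value of $x$, or both numbers exceed $M$. Hence the paths from initial states describe exactly the runs of $\mathcal A$ followed by a delay. A letter $(\sigma,\varphi)$ preceded by $n$ ticks stands for $(\sigma,n+\varphi)$. Two path labels describe the same observation if and only if they differ only in trailing ticks.

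Write $q\overset{\lambda}{\Rightarrow}q'$ if $q'$ is obtained from $q$ by silent moves followed by one move with letter $\lambda$. A state is *reached by* a word $z$ if a sequence of such arrows spelling $z$ leads to it from an initial state.

A state is *useful* if some path leads from it to a location in $L_{ns}$. Let $N(z)$ be the set of useful states reached by $z$. Predecessors of useful states are useful, so $N(z\lambda)=\operatorname{Post}_\lambda(N(z))$, where
$$\operatorname{Post}_\lambda(N)=\{q' \text{ useful}\mid q\overset{\lambda}{\Rightarrow}q'\text{ for some }q\in N\}.$$

A state is *s-final* if a possibly empty path of silent moves and ticks leads from it to $L_s$. The term *ns-final* is defined likewise with $L_{ns}$. A pair $(q,N)$ of a state and a set of states is *bad* if $q$ is s-final and no state of $N$ is ns-final.

Let $G$ be the group of increasing bijections of $[0,1)$. Its elements fix $0$, and they act on states and letters through their phases. For a finite set $P\subseteq[0,1)$ containing $0$, let $G_P$ be the subgroup that fixes $P$ pointwise. We compare pairs by
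$$(q,N)\sqsubseteq(q',N')\iff gq=q'\text{ and }gN\subseteq N'\text{ for some }g\in G.$$

The following algorithm does not need to know the discipline.

---

**Algorithm 1: Verification of CLTO**

**Input:** An instance $I$.

**Output:** "YES" if $I$ satisfies CLTO, and "NO" otherwise.

1. Create a root $(q_0,N(\epsilon),\{0\})$ for each initial state $q_0$.
2. While some node $(q,N,P)$ is unprocessed, process it as follows.
   - If $(q,N)$ is bad, return "NO".
   - Otherwise, if a proper ancestor $(\hat q,\hat N,\hat P)$ satisfies $(\hat q,\hat N)\sqsubseteq(q,N)$, give the node no children.
   - Otherwise, choose a representative with rational phases from each $G_P$-orbit of $\{(\lambda,q')\mid q\overset{\lambda}{\Rightarrow}q'\}$. For each representative, add the child $(q',\operatorname{Post}_\lambda(N),P\cup\operatorname{ph}(q'))$.
3. Return "YES".

---

Four lemmas prepare the correctness proof. The first two hold for every instance.

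**Lemma 1.** *$I$ violates CLTO if and only if there are a word $z$ and a state $q$ reached by $z$ such that $(q,N(z))$ is bad.*

*Proof.* Let $z$ label a path from an initial state, and let $\omega$ be the observation it describes. If $z$ reaches an s-final state, then $\omega\in O_s$. Conversely, take a run that ends in $L_s$ and has observation $\omega$. After a sufficiently long delay is appended, its path has label $z\checkmark^k$ for some $k\ge0$. The state reached by $z$ on this path is s-final.

The same argument applies to $L_{ns}$, and ns-final states are useful. Thus $\omega\in O_{ns}$ if and only if $N(z)$ contains an ns-final state. Every word of $O_s$ is described by some such $z$, and the lemma follows. ∎

**Lemma 2.** *The moves of the phase system are $G$-invariant. Every operation of Algorithm 1 is effective, and every node has finitely many children.*

*Proof.* We have $|\varphi-\theta(x)|<1$. Hence the truth of $\nu(x)+\varphi-\theta(x)\bowtie k$ depends only on $\nu(x)$ and on the order between $\varphi$ and $\theta(x)$. This gives invariance.

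An increasing map between finite subsets of $[0,1)$ that fixes $0$ extends piecewise linearly to an element of $G$. So the $G_P$-orbit of a tuple of states and letters is determined by its discrete entries and by the order type of its phases together with $P$. For each tuple length there are finitely many orbits.

We store an invariant set or relation as a list of orbits. Boolean operations, projections and compositions are then computable by enumerating order types. The reflexive transitive closure of the silent moves is computed by iteration, which stops because pairs of states have finitely many orbits. The useful and final states are computed in the same way.

By induction, at each node $(q,N,P)$ we have $\operatorname{ph}(q)\subseteq P$, and $N$ is $G_P$-invariant. Here we use that the phase of $\lambda$, if it has one, belongs to $\operatorname{ph}(q')$. Finally, $g\hat q$ and $g\hat N$ depend only on the restriction of $g$ to $\hat P$. Whether $g\hat q=q$ and $g\hat N\subseteq N$ therefore depends only on the order type of $g(\hat P)$ together with $P$. This leaves finitely many cases to test. ∎

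The next lemma is where the absence of relays is used. A *bridge* in a sequence of kinds $a_1a_2\cdots$ is a tuple $(x,y,i,j,p)$ with $i<j<p$ such that

- $x$ is optional for $a_i$, and each of $a_i,\dots,a_j$ keeps $\{x\}$;
- $a_j$ creates $(x,y)$, and each of $a_j,\dots,a_p$ keeps $\{x,y\}$.

The bridge *starts* at $i$ and *ends* at $p$.

**Lemma 3.** *Suppose that $D$ has no relay. For every infinite sequence of kinds, there is an $s\in\mathbb N$ such that infinitely many positions $p$ are not the end of any bridge starting after $s$.*

*Proof.* Suppose not. Then there are $0=s_0<s_1<\cdots$ such that every $p>s_{k+1}$ is the end of a bridge starting after $s_k$.

Call $(x,y,i,j)$, with $i\le j$, a *seed* if

- $a_j$ creates $(x,y)$;
- each of $a_i,\dots,a_j$ keeps $\{x\}$;
- $x$ is optional for $a_i$, but for none of $a_{i+1},\dots,a_j$.

A bridge $(x,y,i,j,p)$ yields a seed $(x,y,i',j)$ with $i'\ge i$. Indeed, take for $i'$ the last position up to $j$ at which $x$ is optional.

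We claim that if $(x',y',i,j)$ is a seed and $i>s_k$, then some walk of the handover graph ends in $(x',y')$ and traverses renewing edges at least $k$ times. We use induction on $j$, for all $k$ at once. For $k=0$ the empty walk suffices. Let $k\ge1$. Since $j>s_k$, there is a bridge $(x,y,i_0,j_0,j)$ with $i_0>s_{k-1}$. Note that $j_0<j$.

*Case $j_0\le i$.* Both $a_i$ and $a_j$ keep $\{x,y\}$. Moreover, $x'$ is optional for $a_i$, and $a_j$ creates $(x',y')$. So there is a renewing edge $(x,y)\to(x',y')$. Apply the induction hypothesis, with $k-1$, to the seed of the bridge, and append this edge.

*Case $i<j_0$.* The kinds $a_{j_0}$ and $a_j$ keep $\{x'\}$, and $x'$ is optional for neither. Hence none of their reset sets contains $x'$. Since $y$ is optional for $a_{j_0}$, it follows that $y\ne x'$ and that $a_{j_0}$ creates $(x',y)$. Thus $(x',y,i,j_0)$ is a seed. Since $a_j$ keeps $\{y\}$, it keeps $\{x',y\}$, and so there is a plain edge $(x',y)\to(x',y')$. Apply the induction hypothesis, with $k$, to the new seed, and append this edge.

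This proves the claim. Seeds with $i>s_k$ exist for every $k$. When $k$ exceeds the number of vertices, the resulting walk leaves some vertex twice by a renewing edge. It therefore contains a relay, a contradiction. ∎

We now show that, at the positions given by Lemma 3, each state of $N(z)$ has at most one phase outside a common set of bounded size.

Let $I\in\mathrm{Loose}(D)$. Let $z$ label a path from an initial state, and suppose that $z$ ends with its $p$-th fractional letter. Let $\varphi_i$ be the phase of the $i$-th fractional letter, and let $a_i$ be the kind of the observation ending with that letter. Put $\varphi_0=0$. For $X\subseteq\mathcal C$, let $f(X)$ be the largest $i\le p$ such that $a_i$ does not keep $X$, or $0$ if there is none. All these data depend on $z$ and not on the path.

**Lemma 4.** *Suppose that $D$ is not exposing, and let $q=(l,\nu,\theta,\varphi_p)\in N(z)$.*

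1. *We have $\operatorname{ph}(q)\subseteq\{\varphi_0,\dots,\varphi_p\}$. If $x$ is optional for no kind, then $\theta(x)\in\{0,\varphi_{f(\{x\})}\}$.*
2. *If $s\le p$ and no bridge of $a_1\cdots a_p$ starting after $s$ ends at $p$, then at most one element of $\operatorname{ph}(q)$ lies outside*
$$F=\{\varphi_0,\dots,\varphi_s,\varphi_p\}\cup\{\varphi_{f(X)}\mid X\subseteq\mathcal C,\ 1\le|X|\le2\}.$$

*Proof.* Take a path by which $z$ reaches $q$. Since $q$ is useful, the path extends to $L_{ns}$, so its steps at non-integer times have nominal reset sets. For a step at an integer time, let the nominal set be the actual one.

A clock $x$ has an integer value exactly when $\theta(x)$ equals the current phase, and then resetting it does not change $\theta(x)$. Consequently, in $q$, the number $\theta(x)$ is the phase of the last step whose nominal set contains $x$. It is $0$ if there is no such step.

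Let $r_i\in D_{a_i}$ be the nominal set of the $i$-th fractional letter. The last step just mentioned cannot be a hidden step at a non-integer time. If it were, $x$ would belong to a member of $D_u$, so no kind would keep $\{x\}$, and the later set $r_p$ would contain $x$. Hence, whenever $\theta(x)\neq0$, there is an index $i(x)\in[1:p]$ with
$$\theta(x)=\varphi_{i(x)},\qquad x\in r_{i(x)},\qquad x\notin r_m\ \text{ for }i(x)<m\le p.$$
If $x$ is optional for no kind, then $a_{i(x)}$ does not keep $\{x\}$, so $i(x)=f(\{x\})$. This proves part 1.

For part 2, suppose that $\theta(x)$ and $\theta(y)$ are distinct and both lie outside $F$. Put $i=i(x)$ and $j=i(y)$, and assume by symmetry that $i<j$. Then $s<i<j<p$.

The kinds $a_{i+1},\dots,a_p$ keep $\{x\}$. So does $a_i$, because $i\ne f(\{x\})$. As $x\in r_i$, the clock $x$ is optional for $a_i$. Likewise, $a_{j+1},\dots,a_p$ keep $\{x,y\}$, and so does $a_j$, because $j\neq f(\{x,y\})$. As $r_j$ contains $y$ but not $x$, the kind $a_j$ creates $(x,y)$. Thus $(x,y,i,j,p)$ is a bridge starting after $s$, a contradiction. ∎

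**Theorem 2.** *Whenever Algorithm 1 halts, its answer is correct. It halts on every instance of $\mathrm{Loose}(D)$, for every safe discipline $D$.*

*Proof.* *Correctness.* Every node carries a pair $(q,N(z))$ in which $q$ is reached by $z$. By Lemma 1, the answer "NO" is correct.

Call $(q',\operatorname{Post}_\lambda(N))$ a *successor* of $(q,N)$ if $q\overset{\lambda}{\Rightarrow}q'$. Let $d(q,N)\in\mathbb N\cup\{\infty\}$ be the least number of successor steps from $(q,N)$ to a bad pair. The function $d$ is $G$-invariant. It cannot increase when $N$ shrinks, since $\operatorname{Post}_\lambda$ is monotone. Therefore
$$(\hat q,\hat N)\sqsubseteq(q,N)\ \Longrightarrow\ d(\hat q,\hat N)\le d(q,N).\tag{1}$$
Every successor of an expanded node is a $G_P$-image of one of its children. So an expanded node with $0<d<\infty$ has a child with smaller $d$.

Suppose that CLTO fails. By Lemma 1, some root has finite $d$. Starting there, follow children with strictly decreasing $d$. By (1), none of these nodes is pruned, so they lead to a bad node. Hence the algorithm cannot answer "YES".

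*Termination.* Suppose that the algorithm does not halt. By Lemma 2 and König's lemma, it builds an infinite branch. It suffices to find two nodes on this branch such that the earlier one is $\sqsubseteq$ the later one, because the later one would then have no children.

Suppose first that the branch has finitely many fractional letters. Let $(q,N,P)$ be a node after the last of them. All subsequent letters are fixed by $G$, so all subsequent sets of states are $G_P$-invariant for this one set $P$. There are finitely many such sets, and finitely many $G_P$-orbits of states. Hence two nodes have the same set and have first components in the same $G_P$-orbit. These two nodes are related by $\sqsubseteq$.

Now suppose that the branch has infinitely many fractional letters. Apply Lemma 3 to their kinds, obtaining $s$. By Lemma 4, there are infinitely many nodes $(q,N,P)$ on the branch, each reached by a $p$-th fractional letter for some $p\ge s$, with the following property. Put
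$$F^+=F\cup\operatorname{ph}(q),\qquad \Theta=F^+\cup\{\varphi_1,\dots,\varphi_p\}.$$
Then every state of $N$ has all its phases in $\Theta$, and at most one of them outside $F^+$.

The sets $F^+$ vary with the node, but their size is at most $s+|\mathcal C|^2+|\mathcal C|+3$. Restrict attention to infinitely many of these nodes with a common size $m$.

A *template* is a state in which every phase entry has been replaced by a symbol from $[1:m]\cup\{*\}$. There are finitely many templates. At a given node, let $\tau[e]$ be the state obtained from the template $\tau$ by substituting the $i$-th smallest element of $F^+$ for each symbol $i$, and $e$ for $*$. Every state of $N$ has the form $\tau[e]$ with $e\in\Theta$. The state $q$ is given by a template without $*$. After a further restriction, this template is the same at all our nodes.

Encode a node by listing $\Theta$ in increasing order and labeling each $e\in\Theta$ with two items:

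- its rank in $F^+$, or $*$ if $e\notin F^+$;
- the set $\{\tau\mid\tau[e]\in N\}$.

This is a word over a fixed finite alphabet. By Higman's lemma, the word of some node $(q,N,P)$ is a subsequence of the word of a later node $(q',N',P')$. We obtain an increasing, label-preserving injection $\Theta\to\Theta'$. It fixes $0$, which has rank $1$, so it extends to some $g\in G$. Preservation of ranks gives $gq=q'$. It also shows that $g$ sends $\tau[e]$ at the earlier node to $\tau[g(e)]$ at the later node. Preservation of the second item now gives $gN\subseteq N'$. Thus $(q,N)\sqsubseteq(q',N')$. ∎

When the observable events leave no choice of reset set, the search needs much less memory.

**Proposition 2.** *If $D$ is not exposing and $|D_a|=1$ for all $a\in K$, then CLTO for $\mathrm{Loose}(D)$ is decidable in space exponential in the size of the instance, uniformly in $D$.*

*Proof.* Guess a sequence of successors from a root to a bad pair. Store only the current pair $(q,N)$ and a set $P$ such that $N$ is $G_P$-invariant. Initially $P=\{0\}$.

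After a fractional letter, let $P$ consist of $0$ and the phases occurring in $N$. No clock is optional, so Lemma 4(1) gives $|P|\le|\mathcal C|+2$. All other letters are fixed by $G$, so $P$ can be left unchanged after them. To compute a successor, temporarily add to $P$ the phases of the current and the next first component.

Only the relative order of these $O(|\mathcal C|+1)$ phases has to be stored. Over that many parameters, triples of states have
$$\bigl(|L|\,(M+2)^{|\mathcal C|}\,(|\mathcal C|+2)^{|\mathcal C|+1}\bigr)^{O(1)}$$
orbits. Hence the operations on sets in Lemma 2 take exponential space. Lemma 1 and Savitch's theorem complete the proof. ∎

### C. Undecidability under Unsafe Disciplines

The classical reduction [3] copies a configuration from one time unit to the next, and it detects inserted events by resetting two clocks at adjacent events. A relay need not allow this: the first clock may have to be reset several configurations earlier. We therefore let the tape grow so slowly that, of any two adjacent cells, the left one was already present at that earlier time.

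**Theorem 3.** *If $D$ is not safe, then CLTO is undecidable for the instances of $\mathrm{Strict}(D)$ in which $O_s$ consists of all timed words over $\Sigma_o$.*

*Proof.* Steps 1–4 treat a discipline with a relay, and Step 5 treats an exposing discipline.

*Step 1: unrolling the relay.* Let the relay have length $h\ge1$, and repeat it periodically. This gives vertices $(x_k,y_k)$ for $k\in\mathbb Z$. Let $a_k$ and $b_k$ be the witnesses of the edge entering $(x_k,y_k)$. Let $k^-$ be the largest index, at most $k$, whose entering edge is renewing. Then $k-h<k^-\le k$, and $k-k^-$ depends only on $k\bmod h$. Also $x_{k^-}=\dots=x_k$. Definition 5 gives two properties.

- **(R1)** The kind $a_k$ creates $(x_k,y_k)$, and each of $a_k,b_{k+1},a_{k+1}$ keeps $\{x_k,y_k\}$.
- **(R2)** The clock $x_k$ is optional for $b_{k^-}$, and each of $b_{k^-},a_{k^-},\dots,b_k,a_k$ keeps $\{x_k\}$.

*Step 2: the encoding.* Take a deterministic Turing machine with cells $1,2,\dots$. It starts on a blank tape at cell $1$ and never moves off the left end. Slow it down, using a counter in its control, so that its head moves only at steps $h,2h,\dots$. Put
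$$\ell_k=2+\lfloor k/h\rfloor .$$
After $k$ steps, the machine has visited no cell beyond $\ell_k-1$.

Let $\Gamma$ be the usual alphabet of cell contents, in which the scanned cell also carries the control state. A rule $\delta:\Gamma^3\to\Gamma$ gives the next content of a cell from the contents of that cell and its two neighbors. Missing neighbors count as blank, and a halted configuration stays unchanged.

Let $\Sigma_o=\mathbb Z_{2h}\times\Gamma$. Events with first component $2k$ have kind $a_k$, and those with first component $2k-1$ have kind $b_k$. The second component is the *symbol* of the event.

A *block* of a timed word is a maximal factor whose events have the same first component. Number the blocks $0,1,2,\dots$, and call block $2k$ *row* $k$. An event of block $n$ at time $t$ has *offset* $t-n$. A timed word is *valid* if it satisfies the following conditions.

- **(V0)** Its blocks are numbered $0,\dots,2J$ for some $J\ge0$, and block $n$ has first component $n\bmod 2h$. Every row $k\le\min(h,J)$ has $\ell_k$ events. Row $0$ spells the initial configuration, every row ends with a blank, and row $J$ contains the halting state.
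- **(V1)** Consecutive events of a row have different times.
- **(V2)** Let $k<J$. If an event of row $k$ has offset $d$, symbol $\beta$, and neighboring symbols $\alpha,\gamma$ in that row, then each of the blocks $2k+1$ and $2k+2$ has an event with offset $d$ and symbol $\delta(\alpha,\beta,\gamma)$.
- **(V3)** Let $k<J$. No event of row $k+1$ has an offset below the first offset of row $k$. Exactly $\ell_{k+1}-\ell_k$ of its events have an offset above the last offset of row $k$.
- **(V4)** Let $h\le k<J$. If consecutive events of row $k$ have offsets $d$ and $d'$, and $d$ is also an offset in block $2k^--1$, then row $k+1$ has no offset in the open interval $(d,d')$.

*Step 3: a valid word exists if and only if the machine halts.* Suppose that the machine halts after $J$ steps. For $k\le J$, let row $k$ spell the first $\ell_k$ cells after $k$ steps. For $k\ge1$, let block $2k-1$ spell the same symbols as row $k$. Place the $c$-th event of block $n$ at time $n+1-2^{-c}$. This word satisfies (V0)–(V4).

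Conversely, take a valid word. Let $T_k$ be the list of offsets of row $k$, which is strictly increasing by (V1). We prove by induction that row $k$ spells the first $\ell_k$ cells after $k$ steps, and that $T_{k-1}$ is a prefix of $T_k$ when $k\ge1$. The case $k=0$ is part of (V0).

Assume the statement up to some $k<J$. By (V2), $T_{k+1}$ contains $T_k$. By (V3), it has no elements below $T_k$ and exactly $\ell_{k+1}-\ell_k$ elements above. We must exclude further elements between those of $T_k$.

If $k<h$, they are excluded by the length condition in (V0). Let $k\ge h$. Since $\ell_{k-h}=\ell_k-1$, all elements of $T_k$ except the last belong to $T_{k-h}$. Since $k-h\le k^--1<k$, they belong to $T_{k^--1}$. By (V2), they are offsets in block $2k^--1$. Hence (V4) applies to every two consecutive events of row $k$, and it excludes the further elements.

So $T_k$ is a prefix of $T_{k+1}$, and $T_{k+1}$ has length $\ell_{k+1}$. The first $\ell_k$ symbols of row $k+1$ are correct by (V1) and (V2). The additional symbol, if there is one, is blank by (V0), as it should be. This completes the induction. Row $J$ now shows that the machine halts.

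*Step 4: recognizing the invalid words.* We build a disjoint union of components whose accepting locations form $L_{ns}$. Unless stated otherwise, a transition has guard *true* and any reset set allowed by its kind.

Condition (V0) is an untimed regular property, so one component accepts its violations. The other components need to be correct only on words satisfying (V0). Their finite control recognizes block boundaries. It knows the block number modulo $2h$, and knows it exactly up to $2h$.

To detect a violation of (V1), (V2) or (V3), guess a row $k$ and *mark* one of its events by resetting $y_k$. Then avoid resetting $y_k$ until the end of block $2k+2$. Property (R1) permits both. If the marked event has offset $d$, then a later event of block $n\in[2k:2k+2]$ satisfies
$$\text{offset}\bowtie d\iff y_k\bowtie n-2k.$$
Guards can therefore compare each of these offsets with $d$. The components proceed as follows, where for (V2) and (V3) they also check that row $k+1$ exists.

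- For (V1), check that the next event lies in the same row and has offset $d$.
- For (V2), remember the three symbols around the mark, and choose one of the next two blocks. Check that each event of that block has an offset below $d$, an offset above $d$, or a symbol other than the required one.
- For (V3), either mark the first event and find a smaller offset in row $k+1$, or mark the last event and count, up to two, the events of row $k+1$ with a larger offset. Accept in the second case if the count differs from $\ell_{k+1}-\ell_k$, which is $1$ if $h$ divides $k+1$ and $0$ otherwise.

To detect a violation of (V4), guess that the current block is $n=2k^--1$ for some $k\ge h$. The distance $2k-n$ is less than $2h$, so the control can count it down. Then do the following.

1. Reset $x_k$ at some event of block $n$, and do not reset it afterwards.
2. In row $k$, read some event under the guard $x_k=2k-n$.
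3. At the next event, which must also lie in row $k$, reset $y_k$ but not $x_k$.
4. Keep both clocks, and find an event of row $k+1$ satisfying $x_k>2k+2-n$ and $y_k<2$.

All these choices of reset sets are permitted by (R1) and (R2). The guard in item 2 says that the events of items 1 and 2 have the same offset $d$. If the event of item 3 has offset $d'$, the guard in item 4 says that the last event has its offset in $(d,d')$. So this component detects exactly the violations of (V4).

After confirming a violation, a component reads the rest of the word freely. Thus $O_{ns}$ is the set of invalid words. Add a separate initial location with a loop for every observable event, and make it the only secret location. The resulting instance belongs to $\mathrm{Strict}(D)$, and $O_s$ consists of all timed words. By Step 3, the instance satisfies CLTO if and only if the machine does not halt.

*Step 5: exposing disciplines.* Suppose that $x\in r_u$ for some $r_u\in D_u$, and that $x\notin r$ for some kind $a$ and some $r\in D_a$. Use the same encoding with $h=1$, and give every observable event kind $a$. Delete from (V4) the premise about block $2k^--1$. Step 3 remains valid: the word built from a halting computation satisfies this stronger condition, and the converse direction only becomes easier.

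Let every observable transition have reset set $r$, and every hidden transition have reset set $r_u$. To mark an event, take a hidden transition and then read that event under the guard $x=0$. The components for (V0)–(V3) now work as before, with $x$ in place of $y_k$.

For (V4), mark an event of a row $k\ge1$, with offset $d$. Take another hidden transition under the guard $x>0$. Then read the next event of the row, with offset $d'$, under the guard $x>0$. The possible times of the second hidden transition are exactly the numbers $2k+e$ with $e\in(d,d')$. Finally, look for an event of row $k+1$ with $x=2$. This detects exactly the violations of the modified (V4), and the proof ends as in Step 4. ∎

*Proof of Theorem 1.* Theorem 2 gives decidability for safe disciplines, Proposition 2 gives part 1, and Theorem 3 gives part 3.

For the lower bound in part 2, choose $r,r'\in D_a$ and $x\in r\setminus r'$. Take a one-clock TA without silent transitions, and name its clock $x$. Make all its events observable and of kind $a$. Give a transition the reset set $r$ if it resets $x$, and $r'$ otherwise. The other clocks are never tested, so the language is unchanged. Let $L_{ns}$ be the set of accepting locations, and add the secret location of Step 4. This instance belongs to $\mathrm{Strict}(D)$, and it satisfies CLTO exactly when the given TA is universal. The lower bound of [10] therefore applies.

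Finally, whether $D$ is exposing and which edges the handover graph has can be read from $D$ in polynomial time. A relay exists exactly when the two ends of some renewing edge lie in one strongly connected component. ∎

For these classes, inclusion in Proposition 1 can also be replaced by universality.

**Corollary 1.** *Let $\mathbb X$ be as in Theorem 1. CLTO is decidable for $\mathbb X$ if and only if it is decidable, for instances in $\mathbb X$, whether $O_{ns}$ contains every timed word over $\Sigma_o$.*

*Proof.* If $D$ is not safe, both problems are undecidable by Theorem 3. If $D$ is safe, add the location of Step 4 as the only secret location. This preserves membership in $\mathrm{Loose}(D)$, so Algorithm 1 decides both problems. ∎

## IV. Timed Opacity with Layered Resets

We first locate the familiar subclasses in Theorem 1, and then describe a new one.

**Example 1.** Each subclass in the table is contained in $\mathrm{Loose}(D)$ for the discipline shown. In the last three rows, it also contains $\mathrm{Strict}(D)$, so the lower bounds apply.

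| Subclass | Observable resets | $D_u$ | CLTO |
|---|---|---|---|
| IRTA | $\{\emptyset\}$ | $\{\emptyset\}$ | in EXPSPACE |
| Real-time automata | $\{\{x\}\}$ | $\{\{x\}\}$ | in EXPSPACE |
| Resets determined by the observation, none hidden | one kind with family $\{r\}$ for each $r\subseteq\mathcal C$ | $\{\emptyset\}$ | in EXPSPACE |
| One clock, no hidden resets | $\{\emptyset,\{x\}\}$ | $\{\emptyset\}$ | decidable, not primitive recursive |
| One clock | $\{\emptyset,\{x\}\}$ | $\{\emptyset,\{x\}\}$ | undecidable (exposing) |
| Two clocks, no hidden events | $2^{\{x,y\}}$ | $\emptyset$ | undecidable (renewing loop) |

The first row holds because an IRTA resets clocks only at integer times. The algorithm of [12] for this subclass takes doubly exponential time. In the fourth row, $\mathrm{Loose}(D)$ also admits hidden resets under guards $x=k$, as in the 1-resetting automata of [19].

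**Definition 8.** A discipline is *layered* if it is not exposing and the clocks that are optional for some kind can be numbered $x_1,\dots,x_k$ so that

- each kind has at most one optional clock;
- if $x_i$ is optional for $a$, then every member of $D_a$ contains $x_1,\dots,x_{i-1}$.

For example, the levels may be packets, messages and sessions. A session event may or may not restart the session timer, but it always restarts the message and packet timers. There may also be any number of clocks that are optional for no kind.

Properties (R1) and (R2) and Definition 5 give the following fact about any relay.

> (∗) Every clock occurring in a relay is optional for one of the relay's witnesses. Every witness keeps the two clocks of the source of its edge.

In particular, adding clocks that are never reset preserves safety. The secret part of an instance may therefore be an arbitrary TA with clocks of its own.

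**Corollary 2.** *Every layered discipline $D$ is safe. Hence CLTO is decidable for $\mathrm{Loose}(D)$, whatever the number of clocks.*

*Proof.* Suppose that there is a relay. Let $i$ be the largest index such that $x_i$ is optional for one of its witnesses, say $a$. By (∗), all clocks of the relay are among $x_1,\dots,x_i$, and $a$ keeps two of them. One of these two has index below $i$, so it belongs to every member of $D_a$. This is a contradiction. ∎

**Remark 1.** It matters that the observation determines the level. For the single family $\{\emptyset,\{x_1\},\{x_1,x_2\}\}$, where the run chooses the level, the graph has a renewing loop at $(x_2,x_1)$, and CLTO is undecidable. This distinguishes layering from hierarchical register automata (see [20]), in which the level of an update is chosen by the transition.

The decidable rows of Example 1 are all layered with $k\le1$. The next result shows that larger values of $k$ cannot be simulated with fewer optional clocks.

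**Proposition 3.** *For every $k\ge1$, there are a layered discipline $D$ with $k$ clocks and an instance in $\mathrm{Strict}(D)$ whose language $O_{ns}$ has the following property. It is not the non-secret language of any instance in $\mathrm{Loose}(D')$, where $D'$ is not exposing and has fewer than $k$ clocks that are optional for some kind.*

*Proof.* Take kinds $1,\dots,k$ with
$$D_i=\bigl\{\{x_1,\dots,x_{i-1}\},\ \{x_1,\dots,x_i\}\bigr\},\qquad D_u=\emptyset.$$
Let the event $e_i$ have kind $i$, and let the event $c$ have kind $1$. Let $W$ consist of the timed words with event sequence in $e_k^*\cdots e_1^*c^*$ that contain $k$ consecutive events $c$, at times $t_k,\dots,t_1$ in this order, such that $e_i$ occurs at time $t_i-1$ for each $i$. An instance in $\mathrm{Strict}(D)$ obtains $O_{ns}=W$ by resetting $x_i$ for the last time at a guessed $e_i$, and testing $x_k=1,\dots,x_1=1$ at consecutive events $c$.

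Suppose that an instance in $\mathrm{Loose}(D')$, with clock set $\mathcal C'$, also has $O_{ns}=W$. Let $u$ be a word with event sequence in $e_k^*\cdots e_1^*$ that has $|\mathcal C'|+2$ occurrences of each $e_i$, all at distinct times in $(0,1)$. Use the notation of Lemma 4 for $u$. For each $i$, choose a time $s_i$ of an event $e_i$ that differs from $\varphi_p$ and from every $\varphi_{f(\{x\})}$. Then
$$u\,(c,s_k+1)\cdots(c,s_1+1)\in W.$$

Take a path to $L_{ns}$ with this observation, and let $q$ be its state just after $u$. By Lemma 4(1), only optional clocks can have one of the $s_i$ as their phase in $q$. Hence some $s_i$ is not in $\operatorname{ph}(q)$. Choose $g\in G$ that fixes $\operatorname{ph}(q)$ and all $s_j$ with $j\ne i$, and that moves $s_i$ to a number which is not a time in $u$. Apply $g$ to the part of the path after $q$. The new path still ends in $L_{ns}$, but its observation is not in $W$. This is a contradiction. ∎

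Our last example shows that the cycle condition cannot be replaced by inspecting a bounded number of kinds at a time.

**Example 2.** Let $m\ge5$, and take clocks $x_i$ and kinds $a_i$ indexed by $\mathbb Z_m$. Put
$$R_i=\mathcal C\setminus\{x_{i-2},x_{i-1},x_i\},\qquad D_{a_i}=\{R_i,\ R_i\cup\{x_i\}\},\qquad D_u=\emptyset.$$
Each kind has just one optional clock. However, $a_i$ and $a_{i-1}$ witness a renewing edge $(x_{i-2},x_{i-1})\to(x_{i-1},x_i)$. These edges form a relay, so CLTO is undecidable.

Deleting any one kind makes CLTO decidable. By symmetry, delete $a_0$, and suppose that a relay remains. By (∗), the clock $x_0$ does not occur in it.

If $a_1$ is a witness, then the source of its edge consists of $x_{m-1}$ and $x_1$. Since $m\ge5$, no other kind keeps these two clocks. An edge of the relay leaving such a vertex therefore has $a_1$ as its only witness, and its target consists of the same two clocks. So $a_1$ is the only witness of the whole relay. This contradicts (∗), because $x_{m-1}$ is not optional for $a_1$.

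Otherwise, let $i\in[2:m-1]$ be the least index of a witness. By (∗), neither $x_{i-2}$ nor $x_{i-1}$ occurs in the relay. Then $a_i$ keeps no vertex of the relay, which again contradicts (∗).

## V. Conclusion

For every class of TA defined by a reset discipline, we have reduced the decidability of current-location opacity to a polynomial-time test. The only obstructions are a hidden reset that can outlive an observation and a relay in the handover graph. When both are absent, one algorithm verifies opacity, even with unrestricted secret runs and unrestricted resets at integer times. Layered disciplines show that the decidable side contains a strict hierarchy above IRTA and one-clock TA without hidden resets.

Two questions remain. We give no upper bound beyond decidability in part 2 of Theorem 1, and it would be useful to know how the complexity grows with the number of layers. Also, the theorem does not classify subclasses defined by restrictions on guards or on the order of events. Extending the criterion to such subclasses is a natural next step.
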